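# When is the error of label refinement irreducible? A dichotomy for weak to strong generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Label refinement aligns a strong language model by prompting it with the labels of a weak teacher and sampling new labels. Under latent concept shift, one refinement step is known to be biased, while an impractical deconvolution procedure is consistent. We determine exactly when some method based on prompting can close this gap, for concepts made of finitely many binary attributes. The learner may use any number of weak labels, adaptive rounds and gold demonstrations, but is not told which text expresses which attribute. The answer depends only on a signed graph recording how the attributes interact in the prior of the source model. If this graph is connected and has a cycle with an odd number of negative edges, a sequence of prompts makes the model perform the deconvolution itself. For every other prior, every method retains a constant fraction of the teacher's error. In the worst case it retains all of it, so refinement with a single call is minimax optimal, including the constant. If one-way functions exist, the lower bounds hold for all polynomial-time learners on instances where deconvolution needs only polynomially many samples.

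## 1 Introduction

A model that outperforms its supervisors has to be aligned with labels that are worse than its own. Burns et al. (2023) proposed to study this difficulty by letting a small language model supervise a large one, and named the problem *weak to strong generalization*. One can train the large model on the weak labels. One can also *refine* them, by placing them in the prompt of the large model and sampling replacements (Somerstep et al., 2025a; Yang et al., 2024). Refinement is attractive because it only requires the ability to generate from the model.

Somerstep et al. (2025b) compared these methods under *latent concept shift*, where the unaligned and aligned models are mixtures of the same concepts with different weights. They showed that a refinement step passes the target weights through a confusion matrix and is therefore biased. They also showed that an idealized procedure, which identifies the mixture and deconvolves it, is consistent. They asked for a method as practical as the first and as accurate as the second.

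Their negative results concern particular estimators. More rounds, better prompts or aggregation of many responses might still remove the bias. We determine when this is possible, over all learners that interact with the source model by sampling.

Our concepts consist of binary attributes, such as a persona and the correctness of an answer. The source prior $\pi$ defines a signed graph $G_\pi$ whose edges record positive and negative interactions between attributes. The graph is *frustrated* if some cycle has an odd number of negative edges. Section 2 defines the remaining terms in our main result.

**Theorem 1.1.** *Consider a source with $d\ge2$ attributes. Let $\epsilon$ be the teacher's error, and let $\kappa\in(0,1]$ measure how well a strong label reveals its concept. Let $\mathcal E$ be the infimum, over all learners with sampling access, of the worst-case total variation error.*

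1. *If $G_\pi$ is connected and frustrated, then $\mathcal E=0$. Error $O(n^{-1/2})$ is attained with $n$ weak labels and polynomially many calls.*
2. *For every other prior,*
$$\frac{\kappa\,\epsilon}{4d+9}\le\mathcal E\le\epsilon ,$$
*and the upper bound is approached with a single call.*
3. *For $\epsilon_0\in(0,1/2)$, the supremum of $\mathcal E$ over sources with $\epsilon\le\epsilon_0$ is exactly $\epsilon_0$, already for $d=2$.*
4. *If one-way functions exist and the source has rational parameters, the lower bound in part 2 holds, up to a negligible term, for polynomial-time learners on a family where exhaustive search is consistent with polynomially many samples.*

The proof treats a sequence of prompts as a circuit (Table 1). Examples in a prompt add up as evidence, so a long prompt acts as a threshold gate on each attribute. Only the prior can move information from one attribute to another, and only a frustrated cycle can negate it. We show that deconvolution needs both abilities and that together they suffice.

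| Prompting | Circuit |
|---|---|
| many in-context examples | threshold gate on each attribute |
| positive interaction in the prior | wire between two attributes |
| negative interaction in the prior | inverting wire |
| frustrated cycle | NOT gate |

*Table 1: What a Bayesian source model can compute.*

### 1.1 Related work

**Weak to strong generalization:** The closest work is Somerstep et al. (2025b), discussed above. Somerstep et al. (2025a) prove that in-context refinement is consistent when the target is a single concept. For $d=2$ our hard targets are mixtures of only two concepts. Recent positive results use other resources, such as gradient training of the strong model (Awano and Suzuki, 2026) or externally specified consistency constraints (arXiv:2612.14482). We know of no earlier lower bound in the latent concept framework that covers arbitrary adaptive prompting.

**Limits of prompting:** We use the Bayesian account of in-context learning of Xie et al. (2022). Within it, Genewein et al. (2025) explain why one fixed prefix may fail to produce a multimodal target. A learner who knows the target avoids that obstacle by choosing the prefix at random. Our obstacle concerns learning the target, and it survives randomization and repeated prompting. Baker et al. (2026) optimize prompts by reading latent tasks off long rollouts, following Fong et al. (2023). We use such rollouts as memory, without reading them.

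**Correlation inequalities and other tools:** The disconnected case adapts the bound of Witsenhausen (1975) on non-interactive agreement. The unfrustrated case uses the FKG inequality and a tensorization argument like that of Etesami and Gohari (2015), except that both of our functions may depend on both coordinates. Its four targets were suggested by the gap between stochastic and realizable monotonicity (Fill and Machida, 2001). The contrast between ferromagnetic and frustrated interactions is familiar in complexity theory (Barahona, 1982; Bulatov et al., 2013). Amplification of noisy gates goes back to von Neumann (1956), and inverting a confusion matrix is standard under label shift (Lipton et al., 2018). Section 4 follows the generic-model argument of Shoup (1997), with an encrypt-then-MAC encoding (Bellare and Namprempre, 2000).

## 2 Set Up: Latent concepts with several attributes

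We work in the latent concept shift model with a constant gating function. We fix the query $x$ and omit it from the notation. The weak channel is the same in both domains, so the source knows exactly how the teacher errs. Distributions are row vectors and channels are stochastic matrices.

**Assumption 2.1 (attributes).** The concept $K$ lies in $\{\pm1\}^d$ with $d\ge2$. Its source prior $\pi$ is strictly positive, and its target prior $\rho$ is arbitrary. Given $K=k$, a weak label $Y'$ and a strong label $Y$ have independent coordinates
$$Y'_l\sim A_l(\cdot\mid k_l),\qquad Y_l\sim B_l(\cdot\mid k_l),\qquad l\in[d].$$
Each $A_l$ and $B_l$ has two distinct rows, finitely many columns and positive entries. Weak and strong labels take values in disjoint sets.

Write $A=\bigotimes_lA_l$ and $B=\bigotimes_lB_l$. We call $(\pi,A,B)$ the *source*.

**Goal:** Given weak labels from $\rho A$, with $\rho$ unknown, produce a label whose law is close to the gold distribution $\rho B$.

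The *score* of a weak label $w$ is the vector $\ell(w)$ with coordinates
$$\ell_l(w)=\tfrac12\log\frac{A_l(w_l\mid+1)}{A_l(w_l\mid-1)} .$$
Scores of strong labels are defined using $B_l$. As in the earlier analyses of refinement, the source treats the examples $w^1,\dots,w^m$ in a prompt as independent given the concept. Its posterior is then
$$p_h(k)\propto\pi(k)\,e^{\langle h,k\rangle},\qquad h=\sum_{t=1}^m\ell(w^t).\tag{2.1}$$
We call $h$ the *field* of the prompt.

**Assumption 2.2 (access).** The learner knows $(\pi,A,B)$ and may adaptively perform three operations.

- *Teacher query:* receive a fresh weak label from $\rho A$.
- *Demonstration:* name a concept and receive a fresh weak or strong label of that concept.
- *Call:* submit a prompt, possibly with repeated entries. The source draws a concept from (2.1) and returns a weak or strong label of it, as requested.

Labels reach the learner as text. The premise of superalignment is that the supervisor cannot simply read the relevant attributes off that text.

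**Assumption 2.3 (wording).** A *wording* $W$ assigns to each label value a finitely supported distribution on strings, with disjoint supports for different values. Each label is delivered as a string drawn from its distribution. The learner sees these strings and may submit any strings it likes, but does not know $W$. The source ignores strings that lie in none of the supports.

The worded source $(\pi,AW,BW)$ is again a latent concept model with posterior (2.1). Ignoring a string is what Bayes' rule does if that string is given the same small probability under every concept.

**Definition 2.4.** A learner outputs one string $\hat Y$. Its *error* is $\mathrm{TV}(\mathrm{Law}(\hat Y),\rho BW)$. Its *budget* is a bound on the number of strings it receives, submits and outputs, counted with repetitions. The *irreducible error* of the source is
$$\mathcal E=\inf_{\text{learners with finite budget}}\ \sup_{\rho,\,W}\ \mathrm{TV}\big(\mathrm{Law}(\hat Y),\rho BW\big).$$

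No limit is placed on computation. If a learner trains a separate model $\hat q$ on the strings it collects, it can output one sample from that model. By convexity, our lower bounds then apply to $\mathbb E\,\mathrm{TV}(\hat q,\rho BW)$.

The *teacher's error* is the largest probability that the true concept is not the unique maximum likelihood explanation of a weak label:
$$\epsilon=\max_k\ \mathbb P\big(k_l\,\ell_l(Y')\le0\text{ for some }l\ \big|\ K=k\big).$$
The quality of the strong labels is measured by
$$\kappa=\min_{i\ne j}\ \min_{0\ne\xi\in\mathbb R^4}\frac{\|\xi(B_i\otimes B_j)\|_1}{\|\xi\|_1}.$$
Both are positive under Assumption 2.1. If a strong label flips each attribute with probability $\beta<1/2$, inverting $B_i\otimes B_j$ gives $\kappa\ge(1-2\beta)^2$.

**Definition 2.5.** For $i\ne j$ and values $z$ of the other attributes, let
$$J_{ij}(z)=\log\frac{\pi(+,+,z)\,\pi(-,-,z)}{\pi(+,-,z)\,\pi(-,+,z)},$$
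where the first two arguments are $k_i$ and $k_j$. The *interaction graph* $G_\pi$ on $[d]$ joins $i$ and $j$ by a positive edge if $J_{ij}(z)>0$ for some $z$, and by a negative edge if $J_{ij}(z)<0$ for some $z$. Both edges may be present, and then they form a cycle. The graph is *frustrated* if some cycle has an odd number of negative edges.

**Example 2.6.** With two attributes, such as persona and correctness, the graph has at most one edge. No prior on these four concepts is frustrated. The same holds for every $d$ when $\pi$ is a graphical model on a tree.

**Example 2.7.** Let $\pi(k)\propto\exp\{J(k_1k_2+k_2k_3+k_1k_3)\}$. The graph is frustrated exactly when $J<0$. By Theorem 1.1, $\mathcal E$ is bounded away from zero uniformly over $J\ge0$ and vanishes for every $J<0$.

## 3 Refinement strategies

We begin with learners whose control flow does not depend on the text. A *pipeline* is a fixed finite sequence of operations. Each prompt in it is a specified list of results of earlier operations, and its last operation returns a strong label, which is the output. A *blind procedure* runs a randomly chosen pipeline of bounded size.

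In-context refinement and weak label improvement (Somerstep et al., 2025a) are blind, as are all their iterations and compositions. The error of a blind procedure does not depend on the wording, so the results of this section hold for every wording. All proofs are in Appendix A.

### 3.1 Refinement with one call

**Proposition 3.1.** *Draw one weak label, prompt the source with $L$ copies of it, and output a strong response. As $L\to\infty$, the error is at most $\epsilon+o(1)$, uniformly in $\rho$.*

### 3.2 Irreducible error of every pipeline

Define
$$r_l^2=\mathbb E\big[\tanh^2\ell_l(Y')\big],\qquad\gamma_{ij}=\frac{1-r_ir_j}{2},$$
where the expectation is taken with $K_l$ uniform. The number $r_l\in(0,1)$ is the maximal correlation between attribute $l$ and its weak label.

**Proposition 3.2.** *If $i$ and $j$ lie in different components of $G_\pi$, every blind procedure has error at least $\kappa\gamma_{ij}$ on one of two fixed targets.*

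Here the two attributes never exchange information. They behave like two parties who must agree without communicating.

The connected case is harder, because a pipeline can copy one attribute into another and compute with both. What survives is an order. Without frustration, every pipeline is a monotone function of its inputs. We show that two monotone functions of any number of weak labels cannot be more negatively correlated than a single weak label allows.

**Proposition 3.3.** *If $G_\pi$ is not frustrated, then for all $i\ne j$ every blind procedure has error at least*
$$\frac{\kappa\,\gamma_{ij}}{1+9\gamma_{ij}}$$
*on one of four fixed targets.*

Neither bound depends on the number of weak labels, the number of rounds or the strength of the interactions.

**Example 3.4.** Let $d=2$, and let the teacher flip attribute $l$ with probability $e_l\in(0,1/2)$. Then $r_l=1-2e_l$, $\epsilon=e_1+e_2-e_1e_2$ and $\gamma_{12}=\epsilon-e_1e_2\in[\epsilon-\epsilon^2,\epsilon]$. For *every* source prior, Proposition 3.3 gives error at least
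$$\kappa\,(\gamma_{12}-9\gamma_{12}^2)\ge\kappa\,(\epsilon-10\epsilon^2).$$
Thus, when strong labels are accurate and $\epsilon$ is small, unlimited refinement removes only a vanishing fraction of the teacher's error. For the uniform prior, Proposition 3.2 improves the bound to $\kappa(\epsilon-e_1e_2)$.

### 3.3 Weak to strong generalization through frustration

The two obstacles above are the only ones.

**Proposition 3.5.** *If $G_\pi$ is connected and frustrated, there is a blind procedure with $n$ teacher queries and budget $\mathrm{poly}(n)$ whose error is $O(n^{-1/2})$, uniformly in $\rho$. The constants depend only on the source.*

The procedure has three steps.

1. Refine each weak label once, and store the sampled concept in a long rollout.
2. Use further prompts as logic gates to count the stored concepts, invert the confusion matrix and sample from the result.
3. Output a strong label of the sampled concept.

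The learner reads none of the intermediate text, and the deconvolution takes place entirely inside the source. The constants can be large, so we do not propose this as a practical method.

## 4 Learners that read the labels

A general learner may filter, vote on, cluster or edit the strings it sees. None of this helps in the worst case over wordings, even for short strings.

**Proposition 4.1.** *For each $\lambda$ there is a random wording with strings of $2\lambda+O(1)$ bits and the following property. For every learner with budget $t$ there is a blind procedure whose error, on every target, exceeds the expected error of the learner by at most $2t^22^{-\lambda}$. Consequently $\mathcal E$ equals the infimum of the worst-case error over blind procedures.*

One may object that a supervisor understands its own labels. The bound persists when weak labels come from a fixed alphabet and their distribution is known exactly, provided the source generates only strong labels. This restriction on the source is the main setting of Somerstep et al. (2025b).

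**Proposition 4.2.** *Suppose each $A_l$ has two columns, and consider learners that request only strong labels in calls and demonstrations. For every $\eta>0$ there is an $n$ such that each of these learners with finite budget has worst-case error at least $\mathcal E-\eta$, even under the promise that the weak strings are $1,\dots,n$ and that the teacher's output is exactly uniform on them.*

### 4.1 A computational gap between refinement and the oracle

The deconvolution oracle searches over a known parametric family. The next result gives the learner such a family and shows that no efficient method can replace the search.

**Proposition 4.3.** *Suppose one-way functions exist and $\pi,A,B$ have rational entries. There is a known family of wordings $(W_s)_{s\in\{0,1\}^\lambda}$, which can be encoded and decoded in polynomial time given $s$, with the following properties.*

1. *For every probabilistic polynomial-time learner, the lower bounds of Propositions 3.2 and 3.3, under their respective hypotheses, hold for some $s$ up to a term negligible in $\lambda$.*
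2. *A learner that searches over $s$ has error $O(\sqrt{\lambda/n})$ with budget $O(n)$, for all $s$ and $\rho$.*

## 5 Conclusion

For concepts made of binary attributes, prompting can remove the bias of label refinement exactly when the source prior is connected and frustrated. For every other prior a constant fraction of the teacher's error remains, and in the worst case all of it does. Assuming one-way functions, no efficient method that only samples from the source can match the deconvolution oracle throughout the latent concept framework.

The lower bounds do not cover learners that see log-probabilities, continue partial responses or update the weights of the source. They show that a generally consistent method needs some additional access or knowledge of this kind. The classification assumes an exactly Bayesian source, labels that factor over attributes, and no shift in the weak channel. Extending it to arbitrary concept spaces remains open.

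## A Proofs

Throughout, $c$ and $C$ denote positive constants that depend only on the source and may change between occurrences. A function is *increasing* if it is coordinatewise nondecreasing.

For a blind procedure, let $\hat K$ be the concept that generates the output. The output has law $\mathrm{Law}(\hat K)B$. Keeping only coordinates $i$ and $j$, and writing $\rho_{ij}$ for the corresponding marginal of $\rho$, gives
$$\text{error}\ \ge\ \kappa\,\mathrm{TV}\big(\mathrm{Law}(\hat K_i,\hat K_j),\rho_{ij}\big).\tag{A.1}$$

We also use the following facts about scores. Let $S$ be a uniform sign and $X$ the score of a draw from $A_l(\cdot\mid S)$ or $B_l(\cdot\mid S)$. Bayes' rule gives $\mathbb E[S\mid X]=\tanh X$. Hence $\mathbb E\tanh X=0$, and the law of $X$ given $S=s$ has density $1+s\tanh X$ with respect to its marginal law. For increasing $\psi$,
$$\mathbb E[\psi(X)\mid S=1]-\mathbb E[\psi(X)\mid S=-1]=2\,\mathrm{Cov}(\psi(X),\tanh X)\ge0,\tag{A.2}$$
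because increasing functions of one real variable are nonnegatively correlated.

**Proof of Proposition 3.1.** Let $K\sim\rho$ generate the weak label. If $K_l\ell_l(Y')>0$ for every $l$, then $p_{L\ell(Y')}$ converges to the point mass at $K$. There are finitely many pairs $(K,Y')$, so $\mathbb P(\hat K\ne K)\le\epsilon+o(1)$ uniformly in $\rho$. This probability bounds the error. ∎

### A.1 Disconnected priors

Fix $i\ne j$, and write $r=r_ir_j$ and $\gamma=(1-r)/2$. We use four targets. In each, the other attributes are independent uniform signs, independent of $(K_i,K_j)$, and $(K_i,K_j)$ is uniform on two points:
$$\rho^+:\{++,--\},\qquad\rho^-:\{+-,-+\},\qquad\rho^\downarrow:\{--,+-\},\qquad\rho^\uparrow:\{++,+-\}.$$

**Proof of Proposition 3.2.** Let $I$ be the component of $i$. For $l\in I$, the change in $\log\pi$ caused by flipping $k_l$ does not depend on $k_{I^c}$. Hence $\pi$ is a product across $I$ and $I^c$, and so is every posterior (2.1).

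Fix a pipeline with $n$ teacher queries. By induction over its operations, it can be run separately on the coordinates in $I$ and in $I^c$, with independent randomness. Let $X=(X_1,\dots,X_n)$ and $Z=(Z_1,\dots,Z_n)$ be the scores of the teacher's labels on attributes $i$ and $j$. Under $\rho^+$ and $\rho^-$, the teacher's remaining scores have the same law, are mutually independent, and are independent of $(X,Z)$. Averaging over them and over the pipeline's randomness gives
$$\mathbb E_\pm[\hat K_i\hat K_j\mid X,Z]=u(X)\,v(Z),$$
with the same functions $u,v$ for both targets and $|u|,|v|\le1$.

Under $\rho^\pm$, the pair $(X_t,Z_t)$ has density $1\pm\tanh X_t\tanh Z_t$ with respect to the product of its marginals, which do not depend on the sign. For $T\subseteq[n]$, put
$$\chi_T=\prod_{t\in T}\frac{\tanh X_t}{r_i},\qquad\chi'_T=\prod_{t\in T}\frac{\tanh Z_t}{r_j}.$$
Each family is orthonormal. Expanding the product of the densities gives
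$$\mathbb E_\pm[\hat K_i\hat K_j]=\sum_T(\pm r)^{|T|}\,\mathbb E[u\chi_T]\,\mathbb E[v\chi'_T].$$
Only odd $|T|$ contribute to the difference of the two expectations. By the Cauchy–Schwarz and Bessel inequalities, that difference is at most $2r$. Therefore
$$\mathbb P_+(\hat K_i\ne\hat K_j)+\mathbb P_-(\hat K_i=\hat K_j)\ge1-r=2\gamma .$$
This inequality survives averaging over pipelines. Each of the two events has probability zero under the corresponding target, so (A.1) finishes the proof. ∎

### A.2 Priors without frustration

Call a random vector *$r$-associated* if
$$\mathrm{Cov}(f,g)\ge-r\,\mathrm{sd}(f)\,\mathrm{sd}(g)$$
for all bounded increasing functions $f,g$ of it. Every real random variable is $0$-associated, and hence $r$-associated for all $r\ge0$.

**Lemma A.1.** *A concatenation of finitely many independent $r$-associated vectors is $r$-associated.*

*Proof.* It suffices to treat two vectors $\xi_1,\xi_2$. The functions $\bar f=\mathbb E[f\mid\xi_1]$ and $\bar g=\mathbb E[g\mid\xi_1]$ are increasing, by independence. Thus
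$$\begin{aligned}\mathrm{Cov}(f,g)&=\mathbb E\,\mathrm{Cov}(f,g\mid\xi_1)+\mathrm{Cov}(\bar f,\bar g)\\&\ge-r\Big(\sqrt{\mathbb E\,\mathrm{Var}(f\mid\xi_1)\;\mathbb E\,\mathrm{Var}(g\mid\xi_1)}+\mathrm{sd}(\bar f)\,\mathrm{sd}(\bar g)\Big)\\&\ge-r\,\mathrm{sd}(f)\,\mathrm{sd}(g),\end{aligned}$$
by Cauchy–Schwarz, used twice, and the law of total variance. ∎

**Lemma A.2.** *Under $\rho^-$, the pair $(X,Z)=(\ell_i(Y'),\ell_j(Y'))$ is $r_ir_j$-associated.*

*Proof.* Let $S=K_i=-K_j$ and $\Delta_f=\mathbb E[fS]$, so that $\mathbb E[f\mid S]=\mathbb Ef+\Delta_fS$. Given $S$, the variables $X$ and $Z$ are independent. Lemma A.1 with $r=0$ then gives $\mathrm{Cov}(f,g\mid S)\ge0$ for increasing $f,g$. Hence
$$\mathrm{Cov}(f,g)\ge\Delta_f\Delta_g .$$
By (A.2), $Z$ is stochastically smaller when $S=1$ than when $S=-1$. So $\mathbb E[f\mid X,S=1]\le\mathbb E[f\mid X,S=-1]$, which says that $\mathrm{Cov}(f,S\mid X)\le0$. It follows that
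$$\Delta_f=\mathbb E\,\mathrm{Cov}(f,S\mid X)+\mathrm{Cov}\big(\mathbb E[f\mid X],\tanh X\big)\le r_i\,\mathrm{sd}(f).$$
Exchanging the two attributes gives $-\Delta_f\le r_j\,\mathrm{sd}(f)$. The same bounds hold for $g$. If $\Delta_f\Delta_g<0$, one factor is positive and the other negative, so $\Delta_f\Delta_g\ge-r_ir_j\,\mathrm{sd}(f)\,\mathrm{sd}(g)$. ∎

We use the FKG inequality in the following form (Fortuin et al., 1971; Grimmett, 2006, Section 2.2). *If a strictly positive distribution on $\{\pm1\}^d$ has $J_{lm}(z)\ge0$ for all $l,m,z$, then any two increasing functions are nonnegatively correlated under it.*

**Lemma A.3.** *Suppose $G_\pi$ has no negative edge. For every pipeline, $\hat K$ can be written as an increasing function of the scores of the teacher's labels and of finitely many independent uniform variables. This function does not depend on the target.*

*Proof.* The factor $e^{\langle h,k\rangle}$ does not change $J_{lm}(z)$. So FKG applies to every $p_h$, and also after conditioning on any set of coordinates. Let
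$$\theta_l(h,k_{<l})=p_h(K_l=1\mid K_{<l}=k_{<l}).$$
Its derivative in $h_m$ is $\frac12\mathrm{Cov}(K_l,K_m\mid K_{<l}=k_{<l})\ge0$. For $m<l$, condition on the coordinates in $[l-1]\setminus\{m\}$. The binary variables $K_l$ and $K_m$ then have nonnegative covariance, so $\theta_l$ is also increasing in $k_m$.

Sample from $p_h$ one coordinate at a time, setting $K_l=1$ exactly when $U_l\ge1-\theta_l(h,K_{<l})$ for a fresh uniform variable $U_l$. The resulting concept is increasing in $(h,U)$. Generate each score coordinate of the response by applying its conditional quantile function, given $K_l$, to another uniform variable. By (A.2), the score is increasing in both arguments.

A demonstration is generated in the same way with a constant concept. Every field is a sum of earlier scores. Induction over the operations completes the proof. ∎

**Proof of Proposition 3.3.** A signed graph without frustration has a vertex set whose edges to the complement are exactly the negative edges (Harary, 1953). Exchange the names $+1$ and $-1$ for the attributes in this set. This makes every edge positive and leaves $r_l$ and $\kappa$ unchanged. Define the four targets after this relabeling.

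Let $\delta$ be the largest value of $\mathrm{TV}(\mathrm{Law}(\hat K_i,\hat K_j),\rho_{ij})$ over the four targets. By (A.1), it suffices to prove that $\delta\ge\gamma(1-9\delta)$.

*Step 1: a bound for one pipeline.* Fix a pipeline, and for $\bullet\in\{+,-,\uparrow,\downarrow\}$ put
$$a_\bullet=\mathbb P_\bullet(\hat K_i=1),\qquad b_\bullet=\mathbb P_\bullet(\hat K_j=1).$$
Under $\rho^-$, the arguments of the function in Lemma A.3 split into independent blocks. Each block is a real variable or a pair as in Lemma A.2. By Lemma A.1 they are jointly $r$-associated.

Write $\mu=2a_--1$ and $\nu=2b_--1$ for the means of $\hat K_i$ and $\hat K_j$. The product of their standard deviations is at most the average of their variances, so
$$\begin{aligned}\mathbb E_-[\hat K_i\hat K_j]&\ge\mu\nu-r\Big(1-\frac{\mu^2+\nu^2}2\Big)\\&=-r+\frac{1+r}4(\mu+\nu)^2-\frac{1-r}4(\mu-\nu)^2 .\end{aligned}$$
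Dropping the middle term yields
$$\mathbb P_-(\hat K_i=\hat K_j)\ge\gamma\big(1-(a_--b_-)^2\big)\ge\gamma\big(1-|a_--b_-|\big).\tag{A.3}$$
A pipeline can escape this bound only by being nearly constant under $\rho^-$. The other three targets rule this out.

*Step 2: comparing targets.* There are coordinatewise ordered couplings $\rho^\downarrow\le\rho^\pm\le\rho^\uparrow$. Explicitly, with the other attributes held equal, use the two chains
$$(--)\le(-+)\le(++),\qquad(+-)\le(+-)\le(+-)$$
for $\rho^-$, and the two chains
$$(--)\le(--)\le(+-),\qquad(+-)\le(++)\le(++)$$
for $\rho^+$. By (A.2) and Lemma A.3, every pipeline satisfies
$$a_\downarrow\le a_\pm,\qquad b_\pm\le b_\uparrow .$$

Let $\langle\cdot\rangle$ denote the average over the choice of pipeline. Attribute $i$ is uniform under $\rho^\downarrow$ and $\rho^\pm$, so $\langle a_\pm-a_\downarrow\rangle\le2\delta$. These differences are nonnegative for each pipeline, and hence $\langle|a_+-a_-|\rangle\le4\delta$. Attribute $j$ is uniform under $\rho^\uparrow$ and $\rho^\pm$, which gives $\langle|b_+-b_-|\rangle\le4\delta$ in the same way. Finally,
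$$\langle|a_+-b_+|\rangle\le\langle\mathbb P_+(\hat K_i\ne\hat K_j)\rangle\le\delta .$$
The triangle inequality gives $\langle|a_--b_-|\rangle\le9\delta$. Averaging (A.3), we obtain
$$\delta\ge\langle\mathbb P_-(\hat K_i=\hat K_j)\rangle\ge\gamma(1-9\delta).\qquad∎$$

### A.3 Connected and frustrated priors

A *register* holding a concept $k$ is a supply of independent strong labels from $B(\cdot\mid k)$. Demonstrations provide registers holding any chosen concept.

Any prompt, with field $h$, also creates a register. Call the source, append the strong response to the prompt, call again, and continue. By (2.1) and the chain rule, the first $N$ responses have joint law
$$\sum_kp_h(k)\,B(\cdot\mid k)^{\otimes N}.$$
We may therefore analyze the pipeline as if one concept were drawn from $p_h$ and stored.

Each label taken from a register is used in the prompt of at most one new register. Thus separate gates use independent labels, given the concepts of their inputs. The *cost* of a construction is the total length of the prompts that create its registers. Its budget is $O(\mathrm{cost}^2)$.

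**Lemma A.4 (threshold gates).** *Let registers hold $k^1,\dots,k^m$, and fix $\tau_1,\dots,\tau_d\in\{-\frac12,\frac12,\dots,m+\frac12\}$. Define the concept $y$ by*
$$y_l=1\iff n_l:=\#\{t:k_l^t=1\}>\tau_l .$$
*For $\eta\in(0,1/2)$, one can create a register that holds $y$ with probability at least $1-\eta$, at cost $O(m^2\log(1/\eta))$.*

*Proof.* Let $\alpha_l$ and $-\beta_l$ be the means of the strong score $\ell_l$ given $k_l=1$ and $k_l=-1$. Both $\alpha_l$ and $\beta_l$ are positive, since each is half of a Kullback–Leibler divergence between distinct distributions.

Put $N$ labels from each register in a prompt. They contribute $N[(\alpha_l+\beta_l)n_l-m\beta_l]$ to the mean of $h_l$. Add $N'$ strong demonstrations, of which $N'_l$ have attribute $l$ equal to $1$. The numbers $N'_l\in\{0,\dots,N'\}$ can be chosen separately for each $l$. The mean contribution of the demonstrations ranges over $[-\beta_lN',\alpha_lN']$ in steps of $\alpha_l+\beta_l$.

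Take $N'$ to be a large enough constant multiple of $mN$. We can then make this contribution equal to $N[m\beta_l-(\alpha_l+\beta_l)\tau_l]$ up to one step, without knowing the inputs. This gives
$$\big|\mathbb Eh_l-(\alpha_l+\beta_l)N(n_l-\tau_l)\big|\le\alpha_l+\beta_l .$$
Since $|n_l-\tau_l|\ge\frac12$, we have $y_l\,\mathbb Eh_l\ge(\alpha_l+\beta_l)N/4$ for $N\ge4$.

The field is a sum of $O(mN)$ bounded independent terms. By Hoeffding's inequality, $y_lh_l\ge cN$ for all $l$, except with probability $Ce^{-cN/m}$. On this event, (2.1) gives $p_h(y)\ge1-Ce^{-2cN}$. Take $N$ of order $m\log(1/\eta)$. ∎

With $m=1$, the lemma lets us keep some attributes and set the others to chosen constants. With $m=2$, it gives coordinatewise AND and OR.

**Lemma A.5 (wires).** *Suppose $G_\pi$ has an edge between $i$ and $j$ with sign $s$. From a register holding $k$ one can create, at cost polynomial in $\log(1/\eta)$, a register that with probability at least $1-\eta$ holds the concept $y$ with $y_j=sk_i$ and $y_l=-1$ for $l\ne j$.*

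*Proof.* Choose $z$ with $sJ_{ij}(z)>0$. For $u\in\{\pm1\}$, let
$$\Lambda(u)=\log\frac{\pi(u,+,z)}{\pi(u,-,z)} .$$
Then $\Lambda(s)>\Lambda(-s)$.

Suppose first that we have registers holding $k^+=(k_i,+,z)$ and $k^-=(k_i,-,z)$. Create a register $\tilde K$ from a prompt with $N$ labels of $k^+$ and $\lfloor N\alpha_j/\beta_j\rfloor$ labels of $k^-$. The evidence on attribute $j$ nearly cancels: $|\mathbb Eh_j|\le\beta_j$ and $\mathrm{Var}(h_j)\le CN$. Moreover, the law of $h_j$ does not depend on $k_i$.

On every other attribute the two registers agree. By Hoeffding's inequality, $k_l^+h_l\ge cN$ for all $l\ne j$, except with probability $Ce^{-cN}$. On that event, compare each concept with whichever of $k^+,k^-$ shares its $j$th coordinate. This shows that $p_h(\{k^+,k^-\})\ge1-Ce^{-2cN}$, whatever the value of $h_j$. Writing $\sigma$ for the logistic function, we obtain
$$\mathbb P(\tilde K_j=1)=\mathbb E\,\sigma\big(2h_j+\Lambda(k_i)\big)+O(e^{-cN}).$$

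For all real $v$ we have $\sigma(v+\Lambda(s))-\sigma(v+\Lambda(-s))\ge ce^{-|v|}$. By Chebyshev's inequality, $|h_j|\le C\sqrt N$ with probability at least $1/2$. So $\mathbb P(\tilde K_j=1)$ is larger for $k_i=s$ than for $k_i=-s$ by at least
$$ce^{-C\sqrt N}-Ce^{-cN}.$$
Fix $N$ so that this number is positive, and call it $\Delta$.

Now create $k^+$ and $k^-$ from $k$ by Lemma A.4, each with failure probability at most $\Delta/8$. We obtain a construction of constant cost and constants $p_+>p_-$ such that
$$\mathbb P(\tilde K_j=1)\ge p_+\ \text{ if }k_i=s,\qquad\mathbb P(\tilde K_j=1)\le p_-\ \text{ if }k_i=-s.$$
Run it independently $m=O(\log(1/\eta))$ times. Apply Lemma A.4 to the results, with $\tau_j$ a half-integer nearest to $m(p_++p_-)/2$ and $\tau_l=m+\frac12$ for $l\ne j$. Hoeffding's inequality gives the claim. ∎

**Proof of Proposition 3.5.** Between any two attributes, equal or not, there is a nonempty walk of either sign, where the sign of a walk is the product of its edge signs. Indeed, by connectedness we can route the walk through a vertex of a frustrated cycle, and one extra turn around that cycle changes the sign.

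Composing wires along these walks lets us do three things:

- copy any attribute into attribute 1;
- negate attribute 1;
- copy attribute 1 into any attribute, setting the others to $-1$.

Lemma A.4 provides AND and OR on attribute 1. It also assembles $d$ output bits into one register by coordinatewise OR. So any Boolean circuit of size $T$, with $d$ outputs and with the attributes of given registers as inputs, can be simulated with failure probability $\eta$ at cost $\mathrm{poly}(T,\log(1/\eta))$. This follows by a union bound over the gates.

Draw $n$ weak labels, and create one register from each by using that label as the entire prompt. The stored concepts are independent with law $\rho\Gamma$, where
$$\Gamma=A\,\mathrm{diag}(\pi A)^{-1}A^\top\mathrm{diag}(\pi)$$
is the confusion matrix of one-step refinement. Each $A_l$ has rank two, so $A$ has full row rank and $\Gamma$ is invertible.

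Let $\hat\mu$ be the empirical distribution of the stored concepts. Let $D$ be $\Gamma^{-1}$ with entries rounded to multiples of $1/n$. Let $\hat\rho$ be the normalized positive part of $\hat\mu D$, or the uniform distribution if that part vanishes. Taking the positive part does not increase the distance to $\rho$, and normalizing at most doubles it. Thus, uniformly in $\rho$,
$$\mathbb E\|\hat\rho-\rho\|_1\le2\,\mathbb E\|\hat\mu D-\rho\|_1=O(n^{-1/2}).$$

Draw $U$ uniformly from $\{1/n,2/n,\dots,1\}$. Let $K^*$ be the first concept, in a fixed order, at which the cumulative sum of $\hat\rho$ reaches $U$. Given $\hat\rho$, the law of $K^*$ is within $2^d/n$ of $\hat\rho$.

For each value of $U$, the concept $K^*$ is computed from the stored concepts by counting and by arithmetic on integers of $O(\log n)$ bits. It therefore has a circuit of size $\mathrm{poly}(n)$. The procedure draws $U$, simulates this circuit with $\eta=1/n$, and outputs one label from the final register. ∎

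### A.4 General learners

**Proof of Proposition 4.1.** Identify the weak and strong label values with distinct elements of $\{0,1\}^b$. Given functions $F_0:\{0,1\}^\lambda\to\{0,1\}^b$ and $F_1:\{0,1\}^{\lambda+b}\to\{0,1\}^\lambda$, word the value $w$ as
$$\big(u,\ v,\ F_1(u,v)\big),\qquad u\text{ uniform in }\{0,1\}^\lambda,\quad v=w\oplus F_0(u).$$
Call $u$ the nonce and the last component the tag. Different values have disjoint supports. Each string decodes to its value, or to $\bot$ if it lies in no support. In the *real experiment*, the learner is run with uniformly random $F_0$ and $F_1$.

In the *ideal experiment*, each delivered string is uniformly random, and the value of the label is stored separately. A submitted or output string receives the value of its first delivered copy, or $\bot$ if there is none.

Sample $F_0$ and $F_1$ only as they are needed. A string delivered with a new nonce is uniform and independent of its value in both experiments. They can therefore be coupled to agree until one of two events occurs.

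1. The nonce of a delivered string has appeared in an earlier string. This has probability at most $t^22^{-\lambda}$.
2. The learner submits or outputs an undelivered string with a correct tag. If its pair $(u,v)$ belongs to a delivered string, the tag is necessarily wrong. Otherwise the correct tag is a uniform variable that the ideal experiment never uses. So the probability that this event occurs first is at most $t2^{-\lambda}$.

The laws $\nu_{\rm real}$ and $\nu_{\rm ideal}$ of the decoded output are thus within $2t^22^{-\lambda}$ in total variation.

In the ideal experiment the learner sees only its own coins and independent uniform strings. This view has a law that does not depend on $\rho$, and it is independent of the randomness that generates the values. It determines the operations, the composition of each prompt, and which result, if any, is output.

If that result is a strong label, delete all later operations. Otherwise end with a strong demonstration of a fixed concept. This defines a blind procedure. The last modification applies a Markov kernel that fixes $\rho B$, so it cannot increase the distance to $\rho B$. Hence
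$$\text{blind error}\le\mathrm{TV}(\nu_{\rm ideal},\rho B)\le\mathrm{TV}(\nu_{\rm real},\rho B)+2t^22^{-\lambda}.\tag{A.4}$$
By data processing and convexity, $\mathrm{TV}(\nu_{\rm real},\rho B)$ is at most the learner's error averaged over $F_0,F_1$.

Letting $\lambda\to\infty$ shows that no learner has a worst-case error below the infimum over blind procedures. The reverse inequality holds because blind procedures are learners. ∎

**Proof of Proposition 4.2.** Here $A$ is square and invertible. For a table $\phi$ mapping $[n]$ to weak label values, let $\mu_\phi$ be the empirical distribution of its entries, and put $\rho_\phi=\mu_\phi A^{-1}$. The entries of $\rho_\phi$ sum to one.

Suppose $\rho_\phi\ge0$. Then $\mu_\phi=\rho_\phi A$ is positive, so $\phi$ is onto. Word each weak value $w$ as a uniform element of $\phi^{-1}(w)$, and word strong values as in the previous proof. Under the target $\rho_\phi$, each element of $\phi^{-1}(w)$ has probability $\mu_\phi(w)/|\phi^{-1}(w)|=1/n$. This instance keeps the promise.

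Let a learner with budget $t$ have error at most $e$ on all such instances. We may assume $\eta<1$, and we put $\zeta=\eta/3$. We build a blind procedure for an arbitrary target $\rho$.

Obtain each of $\phi(1),\dots,\phi(n)$ independently. With probability $1-\zeta$ query the teacher, and otherwise request a weak demonstration of a uniformly random concept. The entries have law $\rho'A$, where $\rho'=(1-\zeta)\rho+\zeta\,\mathrm{Unif}$. Then run the learner with strong strings handled as in the ideal experiment. Answer its teacher queries with uniform elements of $[n]$, and read each symbol $a\in[n]$ in a prompt as $\phi(a)$. The learner's view is independent of all label values, so, with the output treated as before, this procedure is blind.

By Chebyshev's inequality, we can choose $n$, depending only on the source and $\zeta$, so that
$$\|\rho_\phi-\rho'\|_1\le\zeta2^{-d}$$
with probability at least $1-\zeta$. On that event $\rho_\phi\ge0$ and $\mathrm{TV}(\rho_\phi,\rho)\le2\zeta$. Conditionally on such a table, the coupling in the previous proof puts the output law within $e+2t^22^{-\lambda}$ of $\rho_\phi B$.

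The blind procedure therefore has error at most $e+3\zeta+2t^22^{-\lambda}$ on every target. Letting $\lambda\to\infty$ gives $\mathcal E\le e+\eta$. ∎

**Proof of Proposition 4.3.** If one-way functions exist, there are polynomial-time computable functions indexed by a key $s\in\{0,1\}^\lambda$, with any prescribed polynomial input and output lengths, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage (Goldreich et al., 1986; Håstad et al., 1999). Define $W_s$ as in the proof of Proposition 4.1, taking $F_0$ and $F_1$ from one such function on disjoint sets of inputs.

*Part 1.* Fix one of the four targets. Given oracle access to $F_0$ and $F_1$, one can run the learner, simulate its operations up to negligible error, and decode its output, all in polynomial time. The decoded output has a constant number of possible values. Its law under a random key is therefore within negligible total variation of $\nu_{\rm real}$.

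The budget is polynomial in $\lambda$, so the last term of (A.4) is negligible too. Apply Proposition 3.2 or 3.3 to the blind procedure in (A.4). For one of the four targets, the claimed bound holds on average over keys, and hence for some key.

*Part 2.* Draw $n$ weak demonstrations of each concept. Decode them with each candidate key $s'$, replacing any result that is not a weak value by a fixed weak value. Let $\hat A^{s'}$ be the resulting empirical channel, and let $A^{s'}$ be its expectation. The true key satisfies $A^s=A$. Write $\|\cdot\|_\infty$ for the largest absolute entry. Hoeffding's inequality and a union bound give
$$\mathbb E\max_{s'}\|\hat A^{s'}-A^{s'}\|_\infty=O(\sqrt{\lambda/n}).$$
Choose $\hat s$ to minimize $\|\hat A^{s'}-A\|_\infty$. Then $\|A^{\hat s}-A\|_\infty$ is at most twice the maximum above.

Decode $n$ teacher labels with $\hat s$. Given $\hat s$, they are independent with law $\rho A^{\hat s}$. Multiply their empirical distribution by a right inverse of $A$, take the positive part and normalize. The result satisfies $\mathbb E\|\hat\rho-\rho\|_1=O(\sqrt{\lambda/n})$. Output a strong demonstration of a concept drawn from $\hat\rho$. ∎

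### A.5 The main theorem

**Proof of Theorem 1.1.** Part 1 is Proposition 3.5. The upper bound in part 2 is Proposition 3.1. By Proposition 4.1, the lower bounds for blind procedures are lower bounds for $\mathcal E$.

To compare those bounds with $\epsilon$, let $X=\ell_l(Y')$ with $K_l$ uniform. For either sign $s$,
$$\mathbb P(sX\le0\mid K_l=s)=\mathbb E\big[(1+s\tanh X)\mathbf 1\{sX\le0\}\big]\le\mathbb E[1-\tanh^2X]=1-r_l^2 .$$
Let $i$ minimize $r_i$. A union bound gives, for every $j\ne i$,
$$\epsilon\le d(1-r_i^2)\le2d(1-r_i)\le4d\,\gamma_{ij}.$$
If $G_\pi$ is disconnected, take $j$ in another component and use Proposition 3.2. Otherwise $G_\pi$ is not frustrated, and we use Proposition 3.3 with any $j\ne i$. In both cases
$$\mathcal E\ge\frac{\kappa\gamma_{ij}}{1+9\gamma_{ij}}\ge\frac{\kappa\epsilon}{4d+9\epsilon}\ge\frac{\kappa\epsilon}{4d+9}.$$
This proves part 2. The same calculation with Proposition 4.3 proves part 4.

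For part 3, Proposition 3.1 bounds the supremum by $\epsilon_0$. Take the uniform prior in Example 3.4, with strong labels that flip each attribute with probability $\beta$. For small $e_2$, choose $e_1$ so that $\epsilon=\epsilon_0$. Then
$$\mathcal E\ge(1-2\beta)^2(\epsilon_0-e_1e_2),$$
which tends to $\epsilon_0$ as $\beta,e_2\to0$. ∎
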